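# ESTIMATION OF THE NUMBER OF OPERATING SENSORS IN MANY CATEGORIES: A MINIMAX ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper [1] finds that about $\sqrt N$ packets suffice to count $N$ sensors that are heard with equal probability. We determine how far this extends when the sensors fall into at most $K$ categories, each with its own unknown access probability. Every packet carries its category label, and every sensor has probability at least $1/M$. Put $L=\log(eK)$. For small fixed $\varepsilon$, large $M$ and all $K\le M$, the number of packets needed to estimate $N$ within $\varepsilon M$ with probability $0.9$ is of order
$$\min\Big\{\sqrt{MK/L},\ \ M^{2/3}K^{1/3}/L\Big\}.$$
We construct an estimator that attains this order and prove that no estimator does better. The formula joins the square-root law of [1] to the $M/\log M$ law for unrestricted distributions. Its cube root comes from the polynomials of the quantum collision problem.

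## 1. INTRODUCTION

This paper concerns an access point that must count the operating sensors of a network from the IDs in $n$ randomly received packets. Budianu and Tong [1] analyzed an estimator built on the Good-Turing formula [2]. For equally likely sensors they located a phase transition at $n\asymp\sqrt N$. Related tasks, such as estimating the distribution of sensor energy, are treated in [3].

One motivation given in [1] is that maximum likelihood becomes a high-dimensional search when the sensors belong to several categories. A category may be a hardware type, an energy level or a location, and different categories need not be heard equally often. We ask how many packets are needed when their access probabilities are unknown.

The two extreme cases are understood. A single category is the setting of [1]. If each sensor is its own category, the problem is to estimate the support size of a distribution whose nonzero masses are at least $1/M$. Valiant and Valiant [4] showed that this takes order $M/\log M$ samples, and Wu and Yang [5] found the dependence on the accuracy. Fewer samples suffice if each comes with its probability, either exactly [6] or within a constant factor [7]. A category label is weaker information: it says that certain probabilities are equal without indicating their value.

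Between the extremes, one can ignore the labels and use order $M/\log M$ packets. One can also apply [1] to each category, which needs at least order $\sqrt{MK\log K}$ packets. We know of no earlier matching bounds in this range.

Let $\beta=n/M$ and $L=\log(eK)$. For $\beta$ at most a small constant times $1/L$, we show that the smallest error attainable with probability $0.9$ is, up to absolute constants,
$$\min\left\{M,\ \frac{\sqrt M}{\beta}+\frac{K}{\beta^2L+\beta^3L^3}\right\}.$$
In particular, the total can be estimated even when almost no category shows a repeated ID. At fixed accuracy there is a second transition, at $K\asymp M/\log^3M$. Beyond it the required number of packets grows like $K^{1/3}$.

The general method, polynomial approximation against moment matching, follows [5]; see also the smoothed estimators of [8]. The additional difficulty is that a category has two unknown parameters, and one of them, its size $a$, is an integer. A polynomial of degree $q$ in $1/a$ that is bounded at all positive integers $a$ can resolve sizes up to order $q^3$, and no further. This fact underlies the quantum collision algorithm of Brassard, Høyer and Tapp [9] and Zhandry's version [10] of the collision lower bound [11]. We adapt both constructions. To handle the second parameter, we combine the first with Bessel weights and the second with Lorentz's incomplete polynomials [12]. All sampling and computation here are classical.

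## 2. THE MODEL WITH CATEGORIES

Let $1\le K\le M$ be integers. There are at most $K$ categories. Category $j$ has $a_j\ge1$ sensors, and each of them is the source of a given packet with probability $p_j$, where
$$\sum_ja_jp_j=1,\qquad p_j\ge 1/M .$$
The $a_j$ and $p_j$ are unknown, and we want to estimate $N=\sum_j a_j\le M$. Some floor on $p_j$ is necessary, since otherwise a whole category could go unheard.

The operator receives $n\ge1$ i.i.d. packets, each with a label and an ID. The IDs are arbitrary names, and reveal only which packets have the same source. Define $\mathcal E(M,K,n)$ as the infimum of those $\Delta$ for which some estimator, possibly randomized, satisfies $\mathbb P\{|\hat N-N|>\Delta\}\le1/10$ on every such network. Write
$$\beta\triangleq \frac nM,\qquad L\triangleq\log(eK),\qquad \Psi\triangleq\frac1{\beta^2L+\beta^3L^3}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

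Two classical facts will be used. First, V. Markov's inequality [13] implies that a polynomial $P(s)=\sum_r P_rs^r$ of degree at most $H$ satisfies
$$|P_r|\le\frac{(4H^2/S)^r}{(2r)!}\,\max_{[0,S]}|P| .\tag{1}$$
Second, the Bessel functions satisfy, for $x>0$ [14, Ch. II and §13.74],
$$\sum_{\ell\in\mathbb Z}J_\ell(x)^2=1,\qquad\sum_{\ell\in\mathbb Z}I_\ell(x)=e^x,\qquad J_\ell(x)^2\le\frac1x\ \text{ if }|\ell|\le \frac x2.\tag{2}$$
The power series of $J_\ell$ contains only the powers $x^{|\ell|+2i}$, $i\geq 0$. Taking absolute values of its coefficients gives the series of $I_\ell$.

## 3. ESTIMATION OF THE NUMBER OF OPERATING SENSORS

Draw $n'\sim\mathrm{Poisson}(n/2)$, and output $0$ if $n'>n$. Otherwise assign each of the first $n'$ packets independently and uniformly to one of four subsamples. Since $\mathbb P\{n'>n\}\le2/n$, we analyze the procedure as if $n'$ packets were always available, and add this probability at the end.

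The estimate $\hat N$ is a sum of independent estimates $\hat a$, one for each category. Fix a category with size $a$ and access probability $p$. The counts of its sensors in the four subsamples are independent Poisson variables with mean $y=np/8\ge\beta/8$. Put $s=ay$. Within this category, let

- $D$ be the number of distinct sensors in subsample 1;
- $Y$ be the number of packets in subsample 2 that come from those $D$ sensors;
- $T$ and $T'$ be the numbers of packets in subsamples 3 and 4.

Let $\lambda\ge1$ be a tuning parameter. We set $\hat a=\hat a_1$ if $T'\ge\lambda$ and $\hat a=\hat a_2$ otherwise, where $\hat a_1,\hat a_2$ are defined next. Both vanish for a category that is never heard.

### 3.1. Categories with Many Packets

Define $R$ and the numbers $\rho_j$ by
$$R(z)=e^{-z}\left(\frac{\sin\sqrt{\lambda z}}{\sqrt{\lambda z}}\right)^4=e^{-z}\sum_{j\ge0}\rho_j\frac{z^j}{j!},$$
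and put
$$\hat a_1=\frac{TD}{Y+1}\,(1-\rho_{Y+1}).$$
This is a mark-recapture estimate of Bailey's type [15] with a correction factor. Given $D$, the variable $Y$ is Poisson with mean $Dy$, and $T$ is independent of $(D,Y)$. Since $\rho_0=1$, summing the series gives
$$\mathbb E\hat a_1=a\,(1-\mathbb ER(Dy)).\tag{3}$$

We have $(\sin w/w)^4=\mathbb E\cos(\Xi w)$, where $\Xi$ is a sum of four independent uniform variables on $[-1,1]$. Hence
$$|\rho_j|\le \frac{j!\,(16\lambda)^j}{(2j)!}\le\frac{(16\lambda)^j}{j!}\le e^{32\lambda}2^{-j}.\tag{4}$$

### 3.2. Categories with Few Packets

For $m\ge1$, let $F_m(v)=1+\sum_{j\ge1}f_{m,j}v^j$ be the polynomial of degree $3(m-1)$ with
$$F_m(\sin^2\varphi)=\left(\frac{\sin m\varphi}{m\sin\varphi}\right)^6 .$$
On $[0,1]$ it satisfies $0\le F_m(v)\le\min\{1,(m^2v)^{-3}\}$. Put
$$\Pi_m=\prod_{i=1}^{m-1}(1-i/a),\qquad R_m=\Pi_mF_m(m/a),\qquad R_0=1.$$
Because $a$ is an integer, $\Pi_m=0$ whenever $m/a>1$. Therefore
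$$0\le R_m\le\min\{1,(a/m^3)^3\}.\tag{5}$$
The two factors of $R_m$ correspond to the table lookup and the Grover search in [9].

In a sequence of packets from the category, let $E_{i,j}$ be the event that the first $i$ have distinct sources and the next $j$ all come from those sources. Its probability is $\Pi_i(i/a)^j$. Put $Q_0=0$ and
$$Q_m=\sum_{i=1}^{m-1}i\,\mathbf 1_{E_{i,0}}-m\sum_{j\ge1}f_{m,j}\mathbf 1_{E_{m,j-1}} .$$
This statistic uses at most $4m$ packets. We have $i\Pi_i=a(\Pi_i-\Pi_{i+1})$, and (1) gives $\sum_j|f_{m,j}|\le e^{6m}$. Thus
$$\mathbb EQ_m=a(1-R_m),\qquad|Q_m|\le e^{8m}.$$

We would like to use $m$ of order $\sqrt{\lambda s}$, although typically only about $s$ packets are available. Let $\xi_1,\dots,\xi_6$ be independent with $\mathbb P\{\xi_i=\ell\}=J_\ell(2\sqrt{\lambda s})^2$ for $\ell\in\mathbb Z$. Define
$$\mu=\Big\lfloor\tfrac14\sum_i|\xi_i|\Big\rfloor,\qquad \mathbb P\{\mu=m\}=\sum_{r\ge4m}w_{m,r}s^r .$$
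The series has no terms below $s^{4m}$, because $J_\ell(2\sqrt{\lambda s})^2$ is divisible by $s^{|\ell|}$. Its coefficients depend only on $\lambda$. The estimator is
$$\hat a_2=\sum_{m\ge0}\ \sum_{r=4m}^{T}w_{m,r}\,\frac{T!}{(T-r)!}\,Q_m ,$$
where $Q_m$ is computed from subsample 3. Every $Q_m$ that appears has $4m\le T$, so it can be evaluated.

By (2), $\sum_{m,r}|w_{m,r}|t^r\le\big(\sum_\ell I_\ell(2\sqrt{\lambda t})^2\big)^6\le e^{24\sqrt{\lambda t}}$ for $t\geq0$. Since $e^{8m}\le e^{2r}$, the absolute values of the terms of $\hat a_2$ sum to at most $\exp(24e\sqrt{\lambda T})$. We may therefore take expectations term by term, and we obtain
$$\mathbb E\hat a_2=a\,(1-\mathbb ER_\mu),\qquad \hat a_2^{\,2}\le e^{C\lambda}(3/2)^T.\tag{6}$$

## 4. PERFORMANCE ANALYSIS

### 4.1. Limits Imposed by Repeated IDs

The estimator of [1] is infinite or undefined on a sample without a repeated ID. Consider $K$ categories of size $M/K$, all with $p_j=1/M$, and let $n=\lfloor\frac12\sqrt{MK\log K}\rfloor$. In a Poisson sample of mean size $2n$, the categories are independently free of repeats, each with probability
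$$\big(e^{-2\beta}(1+2\beta)\big)^{M/K}\ge e^{-2\beta^2M/K}\ge K^{-1/2}.$$
As $K\to\infty$, this sample contains at least $n$ packets and has a repeat-free category, with probability tending to one. So applying [1] to each category fails with $n$ or fewer packets.

The next bound is the usual birthday bound. It applies to all estimators.

**Proposition 1** *If $\beta\le1/4$, then $\mathcal E(M,K,n)\ge c\min\{M,\sqrt M/\beta\}$.*

Proof: Let $\Delta=\lfloor\min\{M/2,\sqrt M/(4\beta)\}\rfloor\ge1$. Compare single categories of sizes $M-\Delta$ and $M$. After $b\le n$ distinct IDs have been seen, the next packet is a repeat with probability $b/(M-\Delta)$ or $b/M$. In both cases a repeat is uniform among the IDs seen.

The $\chi^2$ distance for this step is at most $8n\Delta^2/M^3$. By the chain rule, the Kullback-Leibler distance between the two samples is at most $8n^2\Delta^2/M^3\le1/2$. Their total variation distance is then at most $1/2$, so $\mathcal E\ge\Delta/2$. □

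### 4.2. The Error of the Proposed Estimator

**Proposition 2** *If $\beta\le1$ and $\lambda\ge1$, then for every category*
$$|\mathbb E\hat a-a|\le C\min\Big\{\frac1{\lambda\beta^2},\frac1{\lambda^3\beta^3}\Big\},\qquad \mathbb E(\hat a-a)^2\le\frac{Ca}{\beta^2}+\frac{e^{C\lambda}}{\beta^4}.$$

Proof: The variable $D$ is binomial with parameters $a$ and $\theta=1-e^{-y}\ge\beta/16$. Comparison with $1/(D+1)$ and $1/((D+1)(D+2))$ gives
$$\mathbb P\{D=0\}=e^{-s},\qquad \mathbb E[D^{-1};D>0]\le\frac2{a\theta},\qquad\mathbb E[D^{-2};D>0]\le\frac6{(a\theta)^2}.\tag{7}$$
Let $\gamma=\mathbb P\{T'\ge\lambda\}$. Markov's inequality for $T'$, $(3/2)^{T'}$ and $2^{-T'}$ gives
$$\gamma\le s/\lambda,\qquad\gamma\le e^{s/2}(2/3)^\lambda,\qquad1-\gamma\le2^\lambda e^{-s/2}.\tag{8}$$

*Bias.* By (3) and (6),
$$a-\mathbb E\hat a=\gamma\,a\,\mathbb ER(Dy)+(1-\gamma)\,a\,\mathbb ER_\mu .$$
Since $0\le R(z)\le\min\{(\lambda z)^{-1},(\lambda z)^{-2}\}$, (7) gives
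$$a\,\mathbb ER(Dy)\le\frac{se^{-s}}y+\min\Big\{\frac2{\lambda y\theta},\frac6{\lambda^2sy\theta^2}\Big\}.$$
Multiply by $\gamma$. By (8), the first term becomes at most $C/(\lambda^3\beta)$. The second obeys the required bound because $\gamma\le\min\{1,s/\lambda\}$.

For the other estimator, (2) gives $\mathbb P\{|\xi_i|\le r\}\le(2r+1)/(2\sqrt{\lambda s})$ for all $r\ge0$. Hence $\mathbb P\{\mu\le t\}\le Ct^6/(\lambda s)^3$ for $t\ge1$. By (5),
$$a\,\mathbb ER_\mu\le a\int_{a^{1/3}}^\infty\frac{9a^3}{t^{10}}\,\mathbb P\{\mu\le t\}\,dt\le\frac{Ca^3}{(\lambda s)^3}=\frac C{(\lambda y)^3}.$$
The left side is also at most $a=s/y$. The geometric mean of these two bounds is $C\sqrt{s/\lambda}\,/(\lambda y^2)$, and $(1-\gamma)\sqrt{s/\lambda}\le C$ by (8). This proves the first inequality.

*Second moment.* Write $V=Dy/(Y+1)$, so that $\hat a_1=TV/y-TD\rho_{Y+1}/(Y+1)$. We use
$$\frac1{(Y+1)^2}\le\frac1{(Y+1)(Y+2)}\,\min\Big\{2,\ 1+\frac3{Y+3}\Big\}.$$
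Given $Dy=z>0$, it follows that $V$ has mean $1-e^{-z}$ and second moment at most $\min\{2,1+3/z\}$. The conditional mean of $(V-1)^2$ is thus at most $5/z$. By (7), $\mathbb E(V-1)^2\le e^{-s}+10/(s\theta)\le11/(s\theta)$. Consequently
$$\mathbb E(TV/y-a)^2=\frac{s\,\mathbb EV^2+s^2\,\mathbb E(V-1)^2}{y^2}\le\frac{13a}{y\theta}\le\frac{Ca}{\beta^2}.$$

By (4), the correction term has second moment at most $e^{64\lambda}(s+s^2)\,\mathbb E[D^2e^{-Dy/2}]$. For $D>0$,
$$D^2e^{-Dy/2}\le C\min\{y^{-3}D^{-1},\,y^{-4}D^{-2}\}.$$
So (7) bounds that second moment by $Ce^{64\lambda}/(y\theta)^2$.

Finally, (6) and (8) give
$$(1-\gamma)\,\mathbb E(\hat a_2-a)^2\le2^{\lambda+1}e^{-s/2}\big(e^{C\lambda}e^{s/2}+s^2/y^2\big)\le e^{C\lambda}/\beta^2 .$$
Since $T'$ is independent of $\hat a_1$ and $\hat a_2$, these three bounds prove the second inequality. □

**Proposition 3** *Take $\lambda=\max\{1,c_*\log K\}$, where $c_*$ is a sufficiently small absolute constant. If $40\le n\le M$, then with probability at least $9/10$,*
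$$|\hat N-N|\le C\big(\sqrt M/\beta+K\Psi\big).$$

Proof: Since $\lambda\asymp L$, the total bias is at most $CK\Psi$. For small $c_*$, the total variance is at most $CM/\beta^2+CK^{3/2}/\beta^4$. The last term is at most $C(K\Psi)^2$, because $\Psi\ge1/(2\beta^2L^3)$ and $L^6\le C\sqrt K$. Apply Chebyshev's inequality at level $1/20$, and add $\mathbb P\{n'>n\}\le1/20$. □

The estimator uses neither $M$ nor a target accuracy.

### 4.3. A Lower Bound for All Estimators

We describe a category by its size $a$ and its total intensity $s$. This means that it sends a Poisson number of packets with mean $s$, each from a uniformly chosen sensor. We construct two priors on $(a,s)$ that give different mean sizes but nearly the same observations.

The first ingredient concerns the size. The use of interpolation at integers near $A/i^2$ is adapted from [10]. We write $\|\cdot\|$ for the total variation norm of a signed measure.

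**Proposition 4** *Let $q\ge2$ be an integer and let $A\ge6q^3$. There is a signed measure $\nu$ on the integers of $[A/q^2,2A]$ such that*
$$\int a^{-j}d\nu=0\quad(0\le j\le q),\qquad\int a\,d\nu=1,\qquad\|\nu\|\le C/A .$$

Proof: Let $t$ range over the $q+2$ numbers $\{1^2,2^2,\dots,q^2\}\cup\{2,3\}$. Round up the smallest of the numbers $A/t$, and round up each gap between consecutive ones. Summing gives integers $a_t$ with
$$A/t\le a_t\le A/t+q+2,\qquad|a_t-a_{t'}|\ge A\,|1/t-1/t'| .$$
Put $\Lambda_t=\prod_{t'\ne t}a_t/(a_t-a_{t'})$. By Lagrange's formula, $\sum_t\Lambda_tP(1/a_t)=P(0)$ for every polynomial $P$ of degree at most $q+1$. Hence the measure with mass $\Lambda_t/a_t$ at $a_t$ satisfies the required identities.

It remains to bound the norm. Since $(q+1)(q+2)\le3q^2$,
$$|\Lambda_t|\le\Big(1+\frac{(q+2)t}A\Big)^{q+1}\prod_{t'\ne t}\frac{t'}{|t'-t|}\le e^{t/(2q)}\prod_{t'\ne t}\frac{t'}{|t'-t|}.$$
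For $t=2,3$ this is at most $C$. For $t=i^2$, the other squares contribute
$$\prod_{j\le q,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(q!)^2}{(q-i)!\,(q+i)!}=2\prod_{l=1}^i\Big(1-\frac i{q+l}\Big)\le2e^{-i^2/(2q)},$$
and the values $t'=2,3$ contribute at most $48/i^4$. Thus $|\Lambda_{i^2}|\le96/i^4$, and $\|\nu\|\le\sum_t|\Lambda_t|\,t/A\le C/A$. □

The second ingredient concerns the intensity.

**Proposition 5** *Let $1\le q\le H$ be integers, let $S=H/12$, and let $0<s_0\le q^2/(480H)$. There is a signed measure $\tau$ on $[s_0,S]$ such that*
$$\int d\tau=1,\qquad\int s^rd\tau=0\quad(q<r\le H),\qquad\int s\,d|\tau|\le2s_0 .$$

Proof: Give the continuous functions on $[s_0,S]$ the norm $\sup|f(s)|/s$. By the Hahn-Banach and Riesz theorems, it suffices to show that the function $1$ has distance at least $1/(2s_0)$ from the span of $\{s^r:q<r\le H\}$.

Suppose not. Then some polynomial $P$, of degree less than $H$ and divisible by $s^q$, satisfies $|P(s)-1/s|<1/(2s_0)$ on $[s_0,S]$. Let $B=\max_{[0,S]}|P|$. For $0\le s\le s_0$, (1) gives
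$$|P(s)|\le B\sum_{r\ge q}\Big(\frac{e^2H^2s_0}{Sr^2}\Big)^r\le B\sum_{r\ge1}5^{-r}=\frac B4 .$$
The maximum is therefore attained in $[s_0,S]$, so $B<3/(2s_0)$. Then $P(s_0)<3/(8s_0)$, which contradicts $P(s_0)>1/(2s_0)$. □

From now on, let $H=\lceil\log_2K\rceil+10$, so that $H\asymp L$.

**Proposition 6** *There is an absolute constant $c_0>0$ with the following property. If $\beta\le c_0/L$, there are a number $A\asymp\Psi$ and priors $\pi_+,\pi_-$ on $(a,s)$ such that:*

1. *under each prior, $a\le2A$, $s/a\ge4\beta$ and $\mathbb Es\le32A\beta$;*
2. *$\mathbb E_+a-\mathbb E_-a\ge cA$;*
3. *the two laws of the category's packets have total variation distance at most $3\cdot2^{-H}$.*

Proof: Let $c_1=1/300$ and $c_2=1/25000$. Choose $c_0\le1/4$ so that the hypothesis implies $\beta\le c_2/(2H)$. In both of the following cases, put $s_0=8A\beta$.

- *Case I:* $\beta\le c_1/H^2$. Take $q=H$ and $A=6c_1^2/(\beta^2H)\ge6q^3$. Let $\tau$ be the unit mass at $s_0$.
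- *Case II:* $\beta>c_1/H^2$. Take $q=\lfloor c_2/(\beta H)\rfloor\in[2,H]$ and $A=6q^3$. Then $s_0\le48c_2q^2/H\le q^2/(480H)$. Take $\tau$ from Proposition 5.

In both cases $A\asymp\Psi$ and $1\le\|\tau\|\le2$. Take $\nu$ from Proposition 4. The product $\sigma=\nu\otimes\tau$ has total mass zero. Let $\pi_\pm$ be its positive and negative parts, normalized to be probability measures.

The average of the two priors has $s$-marginal $|\tau|/\|\tau\|$, so $\mathbb E_\pm s\le4s_0$. Together with $a\le 2A$ and $s\ge s_0$, this gives property 1. Property 2 follows from $\mathbb E_+a-\mathbb E_-a=2/\|\sigma\|$.

For property 3, put $u=1/a$. Given that the category sends $r\geq1$ packets, a particular partition of them into $b$ groups with a common source has probability
$$u^{r-b}\prod_{i=1}^{b-1}(1-iu).\tag{9}$$
The probability of any event therefore has the form
$$\Phi(s,u)=e^{-s}\sum_{r\ge0}\frac{s^r}{r!}\,\phi_r(u),$$
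where $\phi_r$ is a polynomial of degree at most $r$, and $0\le\phi_r(1/a)\le1$ for all positive integers $a$.

*Case I.* Let $r_0=\max\{6s_0,H\}$. The number of packets has the same law under both priors, and exceeds $r_0$ with probability at most $(es_0/r_0)^{r_0}\le2^{-H}$. Since $s_0^2=384c_1^2A/H$, we have $r_0^2\le A/(6H)$. Hence $r_0^2u\le H/6$ on the support of $\nu$.

Replace the minus signs in (9) by plus signs. The extensions of a partition by one more packet then have total weight $1+2bu$ times its own. The absolute coefficients of $\phi_r$ are thus dominated by those of $\prod_{i<r}(1+2iu)$, and hence by those of $e^{r^2u}$. The priors have the same moments of $u$ up to order $H$. So for $r\le r_0$,
$$|\mathbb E_+\phi_r-\mathbb E_-\phi_r|\le2\sum_{j>H}\frac{(H/6)^j}{j!}\le2\cdot2^{-H}.$$
This proves property 3 in Case I.

*Case II.* The measure $\sigma$ annihilates every monomial $s^ru^j$ with $j\le r\le H$. Indeed, $\nu$ does so when $j\le q$. When $j>q$, we also have $r>q$, and $\tau$ does so.

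Expand $\Phi$ in powers of $s$. The coefficient of $s^r$ is a polynomial in $u$ of degree at most $r$, and its absolute value at $u=1/a$ is at most $2^r/r!$. The terms with $r\le H$ cancel, and $s\le H/12$. Hence
$$|\mathbb E_+\Phi-\mathbb E_-\Phi|\le2\sum_{r>H}\frac{(H/6)^r}{r!}\le2\cdot2^{-H}.\qquad\square$$

**Proposition 7** *If $\beta\le c_0/L$, then $\mathcal E(M,K,n)\ge c\min\{M,K\Psi\}$.*

Proof: Take $A$ and $\pi_\pm$ from Proposition 6, and let $K'=\min\{K-1,\lfloor M/(3200A)\rfloor\}$. Let $K_0$ be a large absolute constant. If $K'<K_0$, then
$$\min\{M,K\Psi\}\le C\min\{M,\beta^{-2}\}\le C\min\{M,\sqrt M/\beta\},$$
and Proposition 1 applies. Assume therefore that $K'\ge K_0$.

Under hypothesis $\pm$, draw $K'$ independent categories from $\pi_\pm$. Add one category of $\lceil M/2\rceil$ sensors, each of intensity $4\beta$. The added category has total intensity between $2n$ and $3n$. The others have expected total intensity at most $32A\beta K'\le n/100$. So the overall intensity $Z$ is always at least $2n$, and is at most $4n$ with probability at least $0.99$.

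Given the network, the number of packets is Poisson with mean $Z$. By Cantelli's inequality it is less than $n$ with probability at most $1/3$. Given their number, the packets are i.i.d., and each sensor has probability at least $4\beta/Z$. When $Z\le4n$, this is a network of Section 2.

The means of $N$ under the two hypotheses differ by some $\Gamma\ge cK'A$, and its variances are at most $4K'A^2$. For $K_0$ large enough, $N$ is within $\Gamma/4$ of its mean with probability at least $0.99$.

Suppose that $\mathcal E<\Gamma/4$. Apply a corresponding estimator to the first $n$ packets, and select the hypothesis with the nearer mean. Under each hypothesis this test errs with probability at most $0.1+0.01+0.01+1/3<0.46$. However, the two laws of the data have total variation distance at most $3K2^{-H}<0.01$, so the two error probabilities sum to more than $0.99$. This contradiction gives $\mathcal E\ge\Gamma/4\ge c\min\{M,K\Psi\}$. □

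For $n<40$, the trivial bound $\mathcal E\le M$ is at most $40\sqrt M/\beta$. The upper bound of Proposition 3 and the lower bounds of Propositions 1 and 7 therefore give the main result.

**Theorem 1** *There are absolute constants $c_0,c,C>0$ such that, for all integers $1\le K\le M$ and $1\le n\le c_0M/L$,*
$$c\ \le\ \frac{\mathcal E(M,K,n)}{\displaystyle\min\Big\{M,\ \frac{\sqrt M}\beta+\frac K{\beta^2L+\beta^3L^3}\Big\}}\ \le\ C .$$
*The upper bound holds for all $1\le n\le M$.* □

The networks used in the lower bounds all have $N\ge M/2$. The theorem thus remains true when $N$ is known to lie in $[M/2,M]$, where additive and relative errors are equivalent.

## 5. THE NUMBER OF PACKETS REQUIRED

Let $\bar n(M,K,\varepsilon)$ be the least $n$ with $\mathcal E(M,K,n)\le\varepsilon M$.

**Corollary 1** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

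*(a) If $\varepsilon^2M\ge1/\varepsilon_0$ and $K\le\varepsilon_0\varepsilon M$, then, with absolute constants,*
$$\bar n\asymp\frac{\sqrt M}\varepsilon+\min\left\{\sqrt{\frac{MK}{\varepsilon L}},\ \frac{M^{2/3}K^{1/3}}{\varepsilon^{1/3}L}\right\}.$$

*(b) For fixed $\varepsilon$, all sufficiently large $M$ and all $1\le K\le M$, with constants depending only on $\varepsilon$,*
$$\bar n\asymp\min\Big\{\sqrt{MK/L},\ M^{2/3}K^{1/3}/L\Big\}.$$

Proof: In either case, a large constant multiple of the stated expression is at most $M$ under the hypotheses. With that many packets, the upper bound of Theorem 1 is at most $\varepsilon M$.

For the converse, note that $\mathcal E$ is nonincreasing in $n$. In (a), Proposition 1 excludes a small multiple of the first summand. A small multiple of the second summand is at most $c_0M/L$ and makes $K\Psi$ a large multiple of $\varepsilon M$, so Proposition 7 excludes it. In (b), a small multiple of the expression is at most $c_0M/L$ and gives $K\Psi\ge M$. Then $\mathcal E\ge cM>\varepsilon M$. □

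At small fixed accuracy, the corollary reads as follows.

| Number of categories | Order of the number of packets |
|---|---|
| $K=1$ | $\sqrt M$, as in [1] |
| $2\le K\le M/\log^3M$ | $\sqrt{MK/\log K}$ |
| $M/\log^3M\le K\le M$ | $M^{2/3}K^{1/3}/\log M$ |
| $K=M$ | $M/\log M$, as in [4, 5] |

## 6. CONCLUSIONS

We determined, up to absolute constants, the minimax error for counting sensors in $K$ labelled categories with unknown access probabilities of at least $1/M$, for $n\le c_0M/\log(eK)$. At small fixed accuracy, order $\sqrt M$ packets suffice exactly when $K$ stays bounded. For growing $K$, applying the Good-Turing estimator to each category is suboptimal by a factor of order at least $\log K$. The optimal dependence on $K$ changes from a square root to a cube root at $K\asymp M/\log^3M$.

The confidence level was fixed throughout, and the constants were not optimized. The large deviations exponent for growing $K$, and the exact order of the error for $n>c_0M/\log(eK)$, are not determined here.
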